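\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[subsection]
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\cvg}{cvg}
\DeclareMathOperator{\re}{Re}
\newcommand{\tE}{\widetilde E}
\newcommand{\tP}{\widetilde P}
\newcommand{\eps}{\varepsilon}

\title{An arcsine law for borrowing degrees of freedom in subgroup analysis of balanced nested cluster randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a balanced three-level cluster randomized trial with Gaussian random effects, the differential intervention effect between two subgroups has an exact Student interval. It uses one of four sums of squares and may have very few degrees of freedom. We ask how much the other three can shorten it, if coverage must be maintained and the expected length may nowhere exceed Student's by more than a fraction $\eps$. Expected lengths are maximized over the fixed effects. In a nested model, let $t$ be the Student quantile on $\nu\ge2$ degrees of freedom, let $\kappa=1+t^2/\nu$, and let $\theta$ be the variance of the next higher stratum divided by that of the contrast's own stratum. If $\theta\ge\kappa$, nothing can be saved for any $\eps$. If $\theta<\kappa$, then for a fixed design and $\eps\to0$ the largest relative saving is $\eps^\gamma$ up to logarithmic factors, where
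\[
\gamma=\tfrac12+\tfrac1\pi\arcsin\sqrt{\theta/\kappa}<1 .
\]
The saving can therefore be an arbitrarily large multiple of the worst-case loss. For centered intervals whose width is nondecreasing in the higher sums of squares, this multiple is bounded, and we find its sharp bound. For balanced models with crossed effects we determine exactly where a saving is possible, and for the crossed subgroup model we bracket the exponent.
\end{abstract}

\noindent\emph{Keywords:} Cluster randomized trials, expected length, pooling of mean squares, three-level CRT, variance components.

\section{Introduction}

Randomizing clusters inflates the variance of an estimated effect and leaves few degrees of freedom for estimating that variance \citep{cornfield}. Both penalties affect subgroup comparisons when the subgroup effect varies between clusters, and ignoring such variation can inflate the type I error \citep{hyun}. Design formulae for subgroup effects in cluster randomized trials (CRTs) are given by \citet{li} and \citet{wang}. \citet{cwtg} consider a three-level CRT with subgroups at either of the two lower levels, and base a Wald test on closed form estimates of four variance components. A feature of their models is that the subgroup contrast lies in the \emph{middle} of the hierarchy. Its variance is bounded below by that of a lower stratum and above by that of a higher one. It is natural to ask whether either bound can reduce the degrees of freedom penalty, and at what price.

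Particular pooling rules have long been studied. \citet{bbh} examine pooling after a preliminary test. For a small number of weakly correlated pairs, \citet{pollak} and \citet{diehr} show that ignoring the pairing can increase power. These works compare specified procedures. Among optimality results, \citet{leeb} prove admissibility of Student's interval with a single unrestricted variance, with lengths compared conditionally on the residual sum of squares. \citet{dou} derives finite-sample optimal tests for a time series mean under a bound on persistence, with optimality judged at a chosen alternative. The idea of doing well at some parameters subject to a bounded loss at all others goes back to \citet{hodges}; see also \citet{bickel}. \citet{kabaila} and \citet{ketz} construct intervals in this spirit from information about \emph{means}. We know of no earlier determination of the optimal trade-off when the information is an ordering of variances.

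\subsection{Motivating example: a trial with five schools per arm}

The HIV prevention trial in The Bahamas analyzed by \citet{cwtg} has students within classes within ten schools, and one of its subgroup comparisons is between two types of classes. In a balanced trial with that many schools, the exact interval for this comparison has eight degrees of freedom. Hundreds more lie unused in the lower strata, and eight more in the school stratum. One might expect the lower strata to be the useful ones. We show that the school stratum decides whether anything can be gained. At the 95\% level, a gain is possible exactly when the correlation between the two subgroup means of a school is below a threshold of about $0.25$.

\subsection{Our contributions}

We work with balanced Gaussian mixed models and allow all confidence sets with guaranteed coverage. Let $\Gamma(\lambda,\eps)$ be the largest fraction of Student's expected length that can be saved at the variance vector $\lambda$, for all fixed effects, while losing at most a fraction $\eps$ at any parameter.

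Our main result, Theorem~\ref{thm:arcsine}, determines $\Gamma$ up to logarithmic factors in nested models, for a fixed design and $\eps\to0$. It vanishes above an explicit threshold. Below the threshold it is a fractional power of $\eps$, with an arcsine exponent that involves only the contrast's stratum and the one directly above it. One explicit interval attains this exponent at all $\lambda$ simultaneously. Its width oscillates as a function of a ratio of mean squares. Theorem~\ref{thm:monotone} shows that monotone pooling rules cannot match it: their saving is linear in $\eps$, with a slope that we identify. Theorem~\ref{thm:general} extends the threshold and the construction to models that are not nested.

The proofs rest on the following observation. To first order, perturbing the width of Student's interval changes the expected length at one parameter and the coverage at a \emph{different} parameter by proportional amounts. Coverage thus constrains the length only on part of the parameter space. The saving on the remainder is limited by the stability of analytic continuation. We use the three-lines theorem as in \citet{trefethen}; a similar use in estimation theory is due to \citet{psw}.

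Section~\ref{sec:model} sets out the models and Section~\ref{sec:methods} states the results. Section~\ref{sec:numbers} gives numerical values for small trials. All proofs are in the supplementary material at the end of the article.

\section{Statistical Model}\label{sec:model}

\subsection{The unified framework}

After an orthogonal transformation, the data in each model below consist of independent variables
\begin{equation}\label{canonical}
W_l\sim N(\mu_l,\lambda_{j(l)}),\quad l=1,\dots,d,\qquad
R_j\sim N(0,\lambda_jI_{\nu_j}),\quad j=0,\dots,m .
\end{equation}
Here $j$ indexes the strata of the analysis of variance, $\nu_j\ge1$, and $\mu\in\mathbb R^d$ is unrestricted. The vector $\lambda$ ranges over a nonempty cone $\Lambda$, consisting of the positive vectors that satisfy finitely many weak homogeneous linear inequalities. These express the nonnegativity of the variance components. The model is \emph{nested} if
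\[
\Lambda=\{\lambda:\ 0<\lambda_0\le\lambda_1\le\dots\le\lambda_m\}.
\]
Write $S_j=\|R_j\|^2$ and $S=(S_0,\dots,S_m)$. The target is $\mu_1$, its stratum is $r=j(1)$, and we assume throughout that $\nu:=\nu_r\ge2$.

Fix $\alpha\in(0,1)$, let $t$ be the upper $\alpha/2$ quantile of Student's distribution on $\nu$ degrees of freedom, and put
\[
c=t/\sqrt\nu,\qquad \kappa=1+c^2 .
\]
Student's interval is $C_t=W_1\pm c\sqrt{S_r}$. A measurable, possibly randomized confidence set $C$ is \emph{valid} if $P_{\mu,\lambda}(\mu_1\in C)\ge1-\alpha$ for all $\mu$ and all $\lambda\in\Lambda$. With $|C|$ its Lebesgue measure, its \emph{excess length} is
\[
\Delta(C,\lambda)=\frac{\sup_\mu E_{\mu,\lambda}|C|}{E_\lambda|C_t|}-1 .
\]
The supremum excludes savings that come from guessing the fixed effects correctly. For $0<\eps\le\infty$, our object of study is
\begin{equation}\label{Gamma}
\Gamma(\lambda,\eps)=\sup\bigl\{-\Delta(C,\lambda):\ C\text{ is valid and }\Delta(C,\lambda')\le\eps\text{ for all }\lambda'\in\Lambda\bigr\}.
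\end{equation}

\emph{Notations.} The map $T$ multiplies coordinate $r$ of a vector by $\kappa$ and leaves the others unchanged. We write $x_\pm=\max(\pm x,0)$ and
\[
\gamma(\zeta)=\frac12+\frac{\arcsin\zeta}{\pi}=1-\frac{\arccos\zeta}{\pi},\qquad
b=\sqrt{2/\pi}\;c\,\kappa^{-(\nu+1)/2}\,E\chi_\nu .
\]
Finally, $a_j=\nu_j/2$ for $j\ne r$, $a_r=(\nu+1)/2$, and $a=\sum_ja_j$.

In the trials of \citet{cwtg} there are $N_3$ schools per arm. The mean response is $\beta_0+\tau L_g+\xi X_i+\delta L_gX_i$, where $X_i$ indicates the arm of school $i$ and $L_g$ the subgroup. The random effects are independent centered normal variables, and the error variance is $\sigma_e^2>0$. With $N$ students in all, $W_1=\sqrt N\hat\delta/4$, where $\hat\delta$ is the difference in differences of the four sample means. We take all the counts $N_1,N_2,N_3,n$ to be at least two.

\subsection{Subgrouping at level one}

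Each school has $N_2$ classes, and each class has $n$ students from each subgroup. Equation (1) of \citet{cwtg} has random effects for schools, classes and subgroups within classes, with variances $\sigma_3^2$, $\sigma_2^2$ and $\sigma_{\rm grp}^2$. This model is nested, with $r=1$ and
\begin{equation}\label{one-nested}
\lambda_0=\sigma_e^2,\quad \lambda_1=\lambda_0+n\sigma_{\rm grp}^2,\quad
\lambda_2=\lambda_1+2n\sigma_2^2,\quad \lambda_3=\lambda_2+2nN_2\sigma_3^2 .
\end{equation}
The degrees of freedom are $4N_3N_2(n-1)$, $2N_3N_2-2$, $2N_3(N_2-1)$ and $2N_3-2$.

The covariance in their equation (5) describes a different model, in which all classes of a school share the same subgroup effects. Classes and subgroups are then \emph{crossed} within schools. The strata are the residual, the class contrasts, the subgroup contrasts and the school means, so $r=2$ and
\begin{equation}\label{one-crossed}
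\begin{gathered}
\lambda_0=\sigma_e^2,\quad \lambda_1=\lambda_0+2n\sigma_2^2,\quad \lambda_2=\lambda_0+nN_2\sigma_{\rm grp}^2,\\
\lambda_3=\lambda_1+\lambda_2-\lambda_0+2nN_2\sigma_3^2 .
\end{gathered}
\end{equation}
The degrees of freedom are $2N_3(2nN_2-N_2-1)$, $2N_3(N_2-1)$, $2N_3-2$ and $2N_3-2$. The cone $\Lambda$ is given by $\lambda_0\le\lambda_1$, $\lambda_0\le\lambda_2$ and $\lambda_1+\lambda_2\le\lambda_0+\lambda_3$. We treat both models.

\subsection{Subgrouping at level two}

Each school has $n$ classes from each subgroup, and each class has $N_1$ students. The random effects for schools, subgroups within schools and classes have variances $\sigma_3^2$, $\sigma_2^2$ and $\sigma_1^2$. This model is nested, with $r=2$ and
\begin{equation}\label{two}
\lambda_0=\sigma_e^2,\quad \lambda_1=\lambda_0+N_1\sigma_1^2,\quad
\lambda_2=\lambda_1+nN_1\sigma_2^2,\quad \lambda_3=\lambda_2+2nN_1\sigma_3^2 .
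\end{equation}
The degrees of freedom are $4N_3n(N_1-1)$, $4N_3(n-1)$, $2N_3-2$ and $2N_3-2$.

\section{Methodology}\label{sec:methods}

\subsection{The trade-off between saving and loss}

We begin with the construction. Let $p(\lambda)=\sum p_j\lambda_j$ and $q(\lambda)=\sum q_j\lambda_j$ be nonzero linear forms with nonnegative coefficients and disjoint supports. We call $(p,q)$ a \emph{constraint} if $p\ge q$ on $\Lambda$. In a nested model with $r<m$ we always take $p(\lambda)=\lambda_{r+1}$ and $q(\lambda)=\lambda_r$.

Let $U_j$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{2a_j}$, with the $U_j$ independent of each other and of the data. Put
\[
Q=\frac{\sum_j\sqrt{p_j(TS)_j}\;U_j}{\sum_j\sqrt{q_j(TS)_j}\;U_j}.
\]
For $0<\eps\le3b/32$, define $L>0$ by $\cosh^2(\pi L/2)=3b/(8\eps)$, and let
\begin{equation}\label{Ceps}
C_\eps=W_1\pm c\sqrt{S_r}\left(1+\frac{2\eps}3-\sqrt{\frac{b\eps}{24}}\;E\bigl[\cos(L\arsinh Q)\mid S\bigr]\right).
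\end{equation}
The $U_j$ are integrated out, so $C_\eps$ is nonrandomized. It is also location and scale equivariant. The first theorem shows that at each $\lambda$ either nothing can be saved, or the ratio of saving to loss is unbounded.

\begin{theorem}\label{thm:general}
Consider model \eqref{canonical} and let $\lambda\in\Lambda$.
\begin{enumerate}
\item[(i)] If $T\lambda\in\Lambda$, then $\Gamma(\lambda,\eps)=0$ for all $0<\eps\le\infty$.
\item[(ii)] For every constraint $(p,q)$ and $0<\eps\le3b/32$, the interval $C_\eps$ is valid and has excess length at most $\eps$ on $\Lambda$. If $\zeta=\{p(T\lambda)/q(T\lambda)\}^{1/2}<1$, then
\[
-\Delta(C_\eps,\lambda)\ \ge\ \frac16\Bigl(\frac{3b}8\Bigr)^{1-\gamma(\zeta)}\eps^{\gamma(\zeta)}-\frac{2\eps}3 .
\]
\item[(iii)] If $T\lambda\notin\Lambda$, then $\Gamma(\lambda,\eps)>0$ for all $\eps>0$, and $\Gamma(\lambda,\eps)/\eps\to\infty$ as $\eps\to0$.
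\end{enumerate}
\end{theorem}

In nested models no confidence set improves on the exponent of $C_\eps$, even one that is tailored to $\lambda$ and uses all the strata.

\begin{theorem}[Arcsine law]\label{thm:arcsine}
Let the model be nested with $r<m$, let $\lambda\in\Lambda$, and put $\theta=\lambda_{r+1}/\lambda_r$. If $\theta\ge\kappa$, then $\Gamma(\lambda,\eps)=0$ for all $\eps$. If $\theta<\kappa$, there are positive constants $K_1,K_2,\eps_0$, depending on $\lambda$, $\alpha$ and the $\nu_j$, such that for $0<\eps\le\eps_0$,
\[
K_1\,\eps^{\gamma}\ \le\ -\Delta(C_\eps,\lambda)\ \le\ \Gamma(\lambda,\eps)\ \le\ K_2\,\eps^{\gamma}\{\log(1/\eps)\}^{a},
\qquad \gamma=\frac12+\frac1\pi\arcsin\sqrt{\frac\theta\kappa}.
\]
\end{theorem}

Call an interval \emph{monotone} if it has the form $W_1\pm h(S)$ with $h$ nondecreasing in each $S_j$, $j>r$. Examples are the intervals that always pool $S_r$ with $S_{r+1}$, or that pool them when their mean squares are in the wrong order. Let $\Gamma^\uparrow(\lambda,\eps)$ be the supremum \eqref{Gamma} restricted to monotone intervals.

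\begin{theorem}\label{thm:monotone}
Let the model be nested, let $\lambda\in\Lambda$, and put
$M=\prod_{j>r}\max(1,\kappa\lambda_r/\lambda_j)^{\nu_j/2}$. Then
\[
\Gamma^\uparrow(\lambda,\eps)\le(M-1)\,\eps\quad(0<\eps<\infty),
\qquad\text{and}\qquad
\lim_{\eps\to0}\frac{\Gamma^\uparrow(\lambda,\eps)}{\eps}=M-1 .
\]
\end{theorem}

An investigator may prefer to bound the loss in every sample. That problem has an exact solution, which also yields the ceiling $\Gamma(\lambda,\infty)$. We obtain it by adapting the least favorable variance argument of \citet{lehmann}. Weights of a similar form appear in \citet{dou}.

\begin{proposition}\label{prop:cap}
Let the model be nested, and fix $\lambda\in\Lambda$ and $0<\eps\le\infty$. Define
\[
h_w=\min\bigl\{(1+\eps)c\sqrt{S_r},\,H_w\bigr\},\qquad H_w^2=\sum_{j\ge r}(w/\lambda_j-1)_+S_j .
\]
There is $w\in(\lambda_r,\kappa\lambda_r]$ for which $W_1\pm h_w$ has coverage $1-\alpha$ when all stratum variances are equal. This interval is valid, and it minimizes $\Delta(C,\lambda)$ among valid sets satisfying $|C|\le(1+\eps)|C_t|$ in every sample.
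\end{proposition}

\subsection{Subgrouping at level one}

In model \eqref{one-nested}, Theorem~\ref{thm:arcsine} applies with $\nu=2N_3N_2-2$ and $\theta=1+2n\sigma_2^2/(\sigma_e^2+n\sigma_{\rm grp}^2)$. The school variance affects neither the threshold nor the exponent. In the crossed model it determines the threshold. There we obtain bounds on the exponent, which in general do not coincide.

\begin{proposition}\label{prop:crossed}
In model \eqref{one-crossed}, $\Gamma(\lambda,\eps)>0$ if and only if $2nN_2\sigma_3^2<c^2\lambda_2$. In that case define $0<\zeta_1\le\zeta_2<1$ by
\[
\zeta_1^2=\frac{\lambda_3}{\lambda_1+\kappa\lambda_2-\lambda_0},\qquad
\zeta_2^2=\min\Bigl\{\frac{\lambda_0+\lambda_3}{\lambda_1+\kappa\lambda_2},\ \frac{\lambda_3}{\kappa\lambda_2}\Bigr\}.
\]
For a fixed design and fixed $\lambda$ there are $K_1,K_2>0$ such that, for all small $\eps$,
\[
K_1\,\eps^{\gamma(\zeta_2)}\le\Gamma(\lambda,\eps)\le K_2\,\eps^{\gamma(\zeta_1)}\{\log(1/\eps)\}^a .
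\]
The two exponents agree when $\sigma_2^2=0$.
\end{proposition}

\subsection{Subgrouping at level two}

In model \eqref{two}, the correlation between the two subgroup means of a school is $\rho=(\lambda_3-\lambda_2)/(\lambda_3+\lambda_2)$. By Theorem~\ref{thm:arcsine}, a saving is possible exactly when
\[
\rho<\rho^*:=\frac{t^2}{4(N_3-1)+t^2},
\qquad\text{and then}\qquad
\gamma=\frac12+\frac1\pi\arcsin\sqrt{\frac{1+\rho}{\kappa(1-\rho)}} .
\]

\begin{remark}
The overall intervention effect $\xi+\delta/2$ lies in the school stratum. For this target $T\lambda\in\Lambda$ always holds in all three models. By Theorem~\ref{thm:general}(i), the Student interval based on school means is then shortest at every $\lambda$, even when all intraclass correlations are zero. The possibility of borrowing is due to the intermediate position of the subgroup contrast.
\end{remark}

\begin{remark}
The expected length of $W_1\pm h(S)$ equals the integral over $\mu_1$ of the probability that it contains zero \citep{pratt}. For such intervals, our results also describe the area above the power curve of the associated test of $H_0:\delta=0$.
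\end{remark}

\section{Numerical Illustration}\label{sec:numbers}

Table~\ref{tab} evaluates the formulae for subgrouping at level two. The last three columns refer to $\sigma_3^2=0$. There, Proposition~\ref{prop:cap} with $\eps=\infty$ gives the Student interval that pools $S_2$ and $S_3$ on $2\nu$ degrees of freedom. The row $N_3=5$ corresponds to a balanced trial with as many schools as the motivating example.

\begin{table}[ht]
\centering
\caption{Subgrouping at level two with $\alpha=0.05$.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
$N_3$&$\nu$&$\kappa$&Threshold $\rho^*$&Exponent $\gamma$&Slope $M-1$&Ceiling $\Gamma(\lambda,\infty)$\\
\midrule
2&2&10.256&0.822&0.601&9.26&31.6\%\\
3&4&2.927&0.491&0.699&7.57&14.4\%\\
5&8&1.665&0.249&0.782&6.68&6.6\%\\
10&18&1.245&0.109&0.854&6.20&2.8\%\\
\bottomrule
\end{tabular}
\end{table}

The level two simulations of \citet{cwtg} have $N_3\ge10$ and $\rho>0.6$. In all of those settings, no valid confidence set has negative excess length.

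For $N_3=2$ and the design value $\sigma_3^2=0$, Proposition~\ref{prop:cap} can be worked out by hand. Write $h_w^2=\min\{y_1S_2,\,y_0(S_2+S_3)\}$ with $y_1=(1+\eps)^2c^2$. When $\lambda_2=\lambda_3$, the ratio $S_2/(S_2+S_3)$ is uniform and independent of $S_2+S_3$. With $x^2=y_0/(1+y_0)$, the coverage is then $\{3x-(1+1/y_1)x^3\}/2$, and the expected length relative to Student's is $\sqrt{y_0}\,(3-y_0/y_1)/(2c)$. For $\eps=0.02$ this gives $y_0\approx5.34$ and a saving of $7.1\%$. For $\eps=0.05$ it gives $y_0\approx4.33$ and a saving of $11.9\%$.

\section{Conclusions}

In a balanced Gaussian CRT, Student's interval for the subgroup contrast can be shortened at a given parameter exactly when inflating the contrast's stratum variance by $1+t^2/\nu$ would make some variance component negative. In nested models, the best saving for a small worst-case loss follows the arcsine law, whereas monotone pooling gives a linear trade-off.

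The arcsine law concerns a fixed trial and $\eps\to0$. We have not optimized the constants in \eqref{Ceps}, and for losses of a few percent we suggest the interval of Proposition~\ref{prop:cap}. The exact logarithmic factor remains open, as does the exact exponent in the crossed model when $\sigma_2^2>0$. Unbalanced designs, including the actual Bahamas trial, are not covered.

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\Large\textsc{Supplementary material}\end{center}

\section{Technical appendix}

\emph{Notations and identities.} Let $F(x)=2\Phi(x)-1$ for $x\ge0$, where $\Phi$ is the standard normal distribution function. The function $F$ is concave, with $xF'(x)<1/2$ and $x^2|F''(x)|<1$. Let $P_\lambda$ be the law of $S$. The interval $W_1\pm h(S)$ has coverage
\[
\cvg(h,\lambda)=E_\lambda F\bigl(h/\sqrt{\lambda_r}\bigr),
\]
and we write $\Delta(h,\lambda)$ for its excess length. Let $\tP_\lambda$ be the law under which the $S_j$ are independent with $S_j\sim\lambda_j\chi^2_{2a_j}$. It gives $S_r$ one extra degree of freedom. Its density is
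\[
f_\lambda(s)=\mathrm{const}\cdot\prod_j\lambda_j^{-a_j}s_j^{a_j-1}e^{-s_j/(2\lambda_j)},
\]
with a constant that does not depend on $\lambda$. Hence
\begin{equation}\label{dom}
f_\lambda\le f_{\lambda'}\prod_j(\lambda_j'/\lambda_j)^{a_j}\qquad\text{whenever }\lambda_j\le\lambda_j'\text{ for all }j .
\end{equation}
We write $\mathbb H=\{z\in\mathbb C:\re z>0\}$.

The first lemma is a reduction of Hunt--Stein type. The device of absorbing a difference in variances into a normal prior on the means is from \citet{lehmann}.

\begin{lemma}\label{lem:reduce}
Let $C$ be valid, with finite excess length at some point of $\Lambda$. There is a valid interval $W_1\pm h(S)$ with $\Delta(h,\lambda)\le\Delta(C,\lambda)$ for all $\lambda\in\Lambda$. If $|C|\le2H(S)$ in every sample, then $h\le H$.
\end{lemma}

\begin{proof}
For an integer $K\ge1$, let $h_K(s)$ be the expectation of $|C|/2$ when $W\sim N(0,KI_d)$ and, independently, each $R_j$ is uniform on the sphere of radius $\sqrt{s_j}$. This function does not depend on $\lambda$.

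Fix $\lambda\in\Lambda$ and $K>\max_j\lambda_j$, and give the $\mu_l$ independent $N(0,K-\lambda_{j(l)})$ priors. Marginally $W\sim N(0,KI_d)$, so $h_K(S)=E(|C|\mid S)/2$ and
\[
2E_\lambda h_K\le\sup_\mu E_{\mu,\lambda}|C| .
\]
The posterior of $\mu_1$ is normal with variance $\sigma_K^2=\lambda_r(1-\lambda_r/K)$, so it gives $C$ probability at most $F(|C|/(2\sigma_K))$. Validity, Jensen's inequality given $S$, and the bound $F(yx)\le yF(x)$ for $y\ge1$ yield
\[
1-\alpha\le E_\lambda F(h_K/\sigma_K)\le(1-\lambda_r/K)^{-1/2}\cvg(h_K,\lambda).
\]

By the theorem of \citet{komlos}, a sequence bounded in $L^1$ of a probability measure has a subsequence whose Ces\`aro means converge almost surely. Apply this to $(h_K)$, for large $K$, at a point where $C$ has finite excess length, and call the limit $h$. The laws $P_\lambda$ are mutually absolutely continuous, and omitting finitely many terms does not change $h$. So at every $\lambda\in\Lambda$, Fatou's lemma gives the length bound, while concavity of $F$ and bounded convergence give $\cvg(h,\lambda)\ge1-\alpha$. A bound $h_K\le H$ passes to the limit.
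\end{proof}

The next lemma links length at $\lambda$ to coverage at $T\lambda$. The vector $\lambda$ need not belong to $\Lambda$.

\begin{lemma}\label{lem:shift}
Let $h=c\sqrt{S_r}\,(1+v)$ with $v=v(S)\ge-1$, let $\lambda$ be a positive vector, and put $u=c\{S_r/(\kappa\lambda_r)\}^{1/2}$. Then $\Delta(h,\lambda)=\tE_\lambda v$. If this is finite, then
\begin{equation}\label{necessary}
\cvg(h,T\lambda)-(1-\alpha)\le b\,\tE_\lambda\bigl(v-u^2v_-^2/4\bigr).
\end{equation}
If $|v|\le A\le1/2$, then
\begin{equation}\label{sufficient}
\cvg(h,T\lambda)-(1-\alpha)\ge b\,\tE_\lambda v-2A^2 .
\end{equation}
\end{lemma}

\begin{proof}
The measure $\sqrt{S_r}\,dP_\lambda$ is proportional to $d\tP_\lambda$, which proves the first claim. Next, the density of the measure $uF'(u)\,dP_{T\lambda}$ in the coordinate $s_r$ is proportional to
\[
s_r^{1/2}e^{-c^2s_r/(2\kappa\lambda_r)}\cdot s_r^{\nu/2-1}e^{-s_r/(2\kappa\lambda_r)}=s_r^{a_r-1}e^{-s_r/(2\lambda_r)},
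\]
because $\kappa=1+c^2$. The other coordinates are unaffected. Under $P_{T\lambda}$ we have $u\sim c\chi_\nu$, so the total mass is $\sqrt{2/\pi}\,c\,E\{\chi_\nu e^{-c^2\chi_\nu^2/2}\}=b$. In particular $b<1/2$, and
\begin{equation}\label{key}
uF'(u)\,dP_{T\lambda}=b\,d\tP_\lambda .
\end{equation}
Now $\cvg(h,T\lambda)-(1-\alpha)=E_{T\lambda}\{F(u+uv)-F(u)\}$, and
\[
F(u+uv)-F(u)=uF'(u)\int_0^ve^{-u^2(y+y^2/2)}\,dy .
\]
For $v\ge0$ the integral is at most $v$. For $-1\le v<0$ it equals
\[
-\int_0^{v_-}e^{u^2(y-y^2/2)}dy\le-\int_0^{v_-}(1+u^2y/2)\,dy=v-u^2v_-^2/4 .
\]
With \eqref{key} this proves \eqref{necessary}. If $|v|\le1/2$, Taylor's theorem gives, for some $x\ge u/2$,
\[
|F(u+uv)-F(u)-uF'(u)v|=\tfrac12u^2v^2|F''(x)|\le2v^2x^2|F''(x)|\le2v^2 .
\]
With \eqref{key} this proves \eqref{sufficient}.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $Q$ be a centered Cauchy variable with scale $\zeta>0$, and let $L>0$. Then
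\[
E\cos(L\arsinh Q)=\frac{\Psi_L(\zeta)}{\cosh(\pi L/2)},\qquad
\Psi_L(\zeta)=\begin{cases}\cosh(L\arccos\zeta),&\zeta\le1,\\ \cos(L\arcosh\zeta),&\zeta\ge1.\end{cases}
\]
\end{lemma}

\begin{proof}
The cosine maps the strip $|\re z|<\pi/2$ onto $\mathbb H$ and identifies only $z$ with $-z$. Since $\cosh(Lz)$ is even, the formula $\Psi_L(\cos z)=\cosh(Lz)$ defines a holomorphic function on $\mathbb H$. It is bounded by $\cosh(\pi L/2)$, is continuous up to the imaginary axis, and takes the stated values on $(0,\infty)$. From $\cos(\pi/2-i\arsinh y)=iy$ we get
\[
\re\Psi_L(iy)=\cosh(\pi L/2)\cos(L\arsinh y).
\]
The Poisson kernel of $\mathbb H$ at $\zeta$ is the Cauchy density with scale $\zeta$, so Poisson's formula gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) Let $C$ be valid with $\Delta(C,\lambda)<\infty$, and take $h$ from Lemma~\ref{lem:reduce}. Since $T\lambda\in\Lambda$, the left side of \eqref{necessary} is nonnegative. Hence $\Delta(C,\lambda)\ge\tE_\lambda v\ge0$. Student's interval attains zero.

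(ii) For any positive vector $\lambda$, put $\zeta(\lambda)=\{p(T\lambda)/q(T\lambda)\}^{1/2}$. Under $\tP_\lambda$, the variables $\sqrt{(TS)_j}\,U_j$ are independent and $N(0,(T\lambda)_j)$. As $p$ and $q$ have disjoint supports, $Q$ is Cauchy with scale $\zeta(\lambda)$. The interval $C_\eps$ has
\[
v=\frac{2\eps}{3}-A_\eps E[\cos(L\arsinh Q)\mid S],\qquad A_\eps=\sqrt{\frac{b\eps}{24}}=\frac\eps3\cosh\frac{\pi L}2 .
\]
By Lemmas~\ref{lem:shift} and~\ref{lem:cauchy},
\begin{equation}\label{exact}
\Delta(C_\eps,\lambda)=\tE_\lambda v=\frac\eps3\bigl\{2-\Psi_L(\zeta(\lambda))\bigr\}.
\end{equation}
This is at most $\eps$, because $\Psi_L\ge-1$ on $(0,\infty)$.

To check validity, write an arbitrary point of $\Lambda$ as $T\lambda'$. Then $\zeta(\lambda')\ge1$, so \eqref{exact} gives $\tE_{\lambda'}v\ge\eps/3$. The condition $\eps\le3b/32$ implies $2\eps/3\le A_\eps\le b/16$, so $|v|\le2A_\eps\le1/2$. By \eqref{sufficient}, the coverage at $T\lambda'$ is at least $1-\alpha+b\eps/3-8A_\eps^2=1-\alpha$.

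Finally, if $\zeta<1$, then
\[
\Psi_L(\zeta)\ge\tfrac12e^{L\arccos\zeta}\ge\tfrac12\{\cosh(\pi L/2)\}^{(2/\pi)\arccos\zeta}=\tfrac12\{3b/(8\eps)\}^{1-\gamma(\zeta)} .
\]
Substituting in \eqref{exact} gives the stated bound.

(iii) One of the inequalities defining $\Lambda$ fails at $T\lambda$. Separate its positive and negative coefficients to write it as $p\ge q$. Then $q\ne0$ because the inequality fails at $T\lambda$, and $p\ne0$ because it holds at $\lambda$. So $(p,q)$ is a constraint with $\zeta<1$, and $\gamma(\zeta)<1$. Both claims follow from (ii), since $\Gamma$ is nondecreasing in $\eps$.
\end{proof}

We now turn to the upper bound. Given $\lambda\in\Lambda$ and a set $J$ of strata, define for $z\in\mathbb H$
\[
\lambda_j(z)=\lambda_jz\quad(j\in J),\qquad \lambda_j(z)=\lambda_j/z\quad(j\notin J).
\]
Let $\mathcal A=\{\lambda'\in\Lambda:T\lambda'\in\Lambda\}$. This set is closed under multiplication by positive scalars.

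\begin{lemma}\label{lem:upper}
Let $0<\zeta<1$, and suppose $\lambda(x)\in\mathcal A$ for all real $x\ge1/\zeta$. Then there is a constant $K_2$ such that $\Gamma(\lambda,\eps)\le K_2\,\eps^{\gamma(\zeta)}\{\log(1/\eps)\}^a$ for all small $\eps$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduce}, it suffices to bound $|\tE_\lambda v|$ for a valid interval with half-width $c\sqrt{S_r}(1+v)$ and excess length at most $\eps<1$ on $\Lambda$.

\emph{Step 1: bounds on $\mathcal A$.} For $\lambda'\in\mathcal A$, validity at $T\lambda'$ and \eqref{necessary} give
\begin{equation}\label{small}
0\le\tfrac14\tE_{\lambda'}(u^2v_-^2)\le\tE_{\lambda'}v\le\eps .
\end{equation}
Under $\tP_{\lambda'}$ we have $u^2\sim(c^2/\kappa)\chi^2_{\nu+1}$, so $\tE_{\lambda'}u^{-2}=\kappa/\{c^2(\nu-1)\}=:D$. The Cauchy--Schwarz inequality gives $\tE_{\lambda'}v_-\le2\sqrt{D\eps}$. Since $|v|=v+2v_-$,
\begin{equation}\label{L1}
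\tE_{\lambda'}|v|\le K\sqrt\eps\qquad\text{for all }\lambda'\in\mathcal A,\qquad K=1+4\sqrt D .
\end{equation}

\emph{Step 2: complex variances.} Define $f_{\lambda(z)}$ using principal powers. For $z=xe^{i\varphi}$ with $|\varphi|<\pi/2$, we have $\re\{1/\lambda_j(z)\}=\cos\varphi/\lambda_j(x)$ for every $j$. Therefore
\[
|f_{\lambda(z)}|=(\cos\varphi)^{-a}f_{\lambda(x)/\cos\varphi}.
\]
Put $y=\max\{1,1/(\zeta x)\}$ and $\lambda'=y\lambda(xy)/\cos\varphi$. Then $\lambda'\in\mathcal A$, because $xy\ge1/\zeta$. Each coordinate of $\lambda'$ is $1$ or $y^2$ times the corresponding coordinate of $\lambda(x)/\cos\varphi$. By \eqref{dom},
\begin{equation}\label{complex}
|f_{\lambda(z)}|\le y^{2a}(\cos\varphi)^{-a}f_{\lambda'} .
\end{equation}
Define
\[
G(z)=\Bigl(\frac{\zeta z}{1+\zeta z}\Bigr)^{2a}\int v(s)f_{\lambda(z)}(s)\,ds .
\]
On a compact subset of $\mathbb H$, the functions $|f_{\lambda(z)}|$ are dominated by a constant times $f_{\lambda''}$, where $\lambda''\in\mathcal A$ is a large multiple of $\lambda(1/\zeta)$. So \eqref{L1} shows that $G$ is holomorphic on $\mathbb H$. Moreover $|\zeta z/(1+\zeta z)|\le\min(1,\zeta x)=1/y$. Combining \eqref{small}, \eqref{L1} and \eqref{complex},
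\begin{equation}\label{twobounds}
|G(xe^{i\varphi})|\le K\sqrt\eps\,(\cos\varphi)^{-a}\quad\text{on }\mathbb H,
\qquad |G(x)|\le\eps\quad\text{for real }x\ge1/\zeta .
\end{equation}

\emph{Step 3: interpolation.} Let $\eta=1/\log(1/\eps)$, with $\eps$ so small that $\eta<\arcsin\zeta$. Consider $G_1(z)=G(\zeta^{-1}\sin z)$ on the strip $\eta\le\re z\le\pi/2$. For $z=z_1+iz_2$ in this strip, $\re\sin z=\sin z_1\cosh z_2$ and $|\sin z|\le\cosh z_2$. So $\sin z$ lies in $\mathbb H$, and the cosine of its argument is at least $\sin\eta$. By \eqref{twobounds},
\[
|G_1|\le B:=K\sqrt\eps\,(\sin\eta)^{-a}\quad\text{on the whole strip}.
\]
On the right edge, $\sin z=\cosh z_2\ge1$, so $|G_1|\le\eps$ there. Hadamard's three-lines theorem, applied at $z=\arcsin\zeta$, yields
\[
|G(1)|\le\eps^{\omega}B^{1-\omega}\le K(\sin\eta)^{-a}\eps^{(1+\omega)/2},
\qquad \omega=\frac{\arcsin\zeta-\eta}{\pi/2-\eta}.
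\]
Here $(1+\omega)/2\ge\gamma(\zeta)-\eta/\pi$, while $\eps^{-\eta/\pi}=e^{1/\pi}$ and $\sin\eta\ge2\eta/\pi$. Since $G(1)=\{\zeta/(1+\zeta)\}^{2a}\tE_\lambda v$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arcsine}]
In a nested model, $T\lambda\in\Lambda$ if and only if $\theta\ge\kappa$. The first claim is thus Theorem~\ref{thm:general}(i). Let $\theta<\kappa$ and $\zeta=\sqrt{\theta/\kappa}$. The lower bound follows from Theorem~\ref{thm:general}(ii), as $\gamma(\zeta)<1$. For the upper bound take $J=\{j:j>r\}$. For $x\ge1/\zeta$ the vector $\lambda(x)$ is nondecreasing, and $\lambda_{r+1}(x)/\lambda_r(x)=\theta x^2\ge\kappa$. So $\lambda(x)\in\mathcal A$, and Lemma~\ref{lem:upper} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $v$ correspond to a valid monotone interval with excess length at most $\eps$. Let $\bar v(S_0,\dots,S_r)$ be the limit of $v$ as all $S_j$ with $j>r$ tend to infinity, so that $\bar v\ge v$. Multiplying the $\lambda_j$ with $j>r$ by a common factor $x\ge1$ keeps $\lambda$ in $\Lambda$. Letting $x\to\infty$, monotone convergence gives $\bar e:=\tE_\lambda\bar v\le\eps$.

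Let $\lambda'_j=\max(\lambda_j,\kappa\lambda_r)$ for $j>r$, and $\lambda_j'=\lambda_j$ otherwise. Then $\lambda'\in\mathcal A$, so $\tE_{\lambda'}v\ge0$ by \eqref{necessary}. Also $\tE_{\lambda'}\bar v=\bar e$, and $f_\lambda\le Mf_{\lambda'}$ by \eqref{dom}. Hence
\[
\bar e-\tE_\lambda v=\tE_\lambda(\bar v-v)\le M\,\tE_{\lambda'}(\bar v-v)\le M\bar e ,
\]
which gives $-\tE_\lambda v\le(M-1)\eps$.

For the limit we may assume that $J=\{j>r:\lambda_j<\kappa\lambda_r\}$ is nonempty, since otherwise $M=1$. For $0<\eta<1$, let $B_\eta$ be the event that $S_j\le\eta S_r$ for all $j\in J$, and put $\pi_\eta=\tP_{\lambda'}(B_\eta)$. Define
\[
v=\eps\bigl\{1-(1-\eta)\mathbf 1_{B_\eta}/\pi_\eta\bigr\}.
\]
Then $v\le\eps$ and $|v|\le\eps/\pi_\eta$, and for small $\eps$ this defines a monotone interval. If $T\lambda''\in\Lambda$, then $\lambda_j''/\lambda_r''\ge\kappa=\lambda_j'/\lambda_r'$ for $j\in J$. So $\tP_{\lambda''}(B_\eta)\le\pi_\eta$, and $\tE_{\lambda''}v\ge\eta\eps$. By \eqref{sufficient}, the interval is valid for all small $\eps$. Therefore
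\[
\liminf_{\eps\to0}\Gamma^\uparrow(\lambda,\eps)/\eps\ge(1-\eta)\tP_\lambda(B_\eta)/\pi_\eta-1 .
\]
The function $x^{-\nu_j/2}P(\chi^2_{\nu_j}\le x)$ is bounded and has a positive limit as $x\to0$. Conditioning on $S_r$ and using dominated convergence, we get
$\tP_\lambda(B_\eta)/\pi_\eta\to\prod_{j\in J}(\kappa\lambda_r/\lambda_j)^{\nu_j/2}=M$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
The coverage at equal variances is continuous in $w$. It is zero at $w=\lambda_r$. It is at least $1-\alpha$ at $w=\kappa\lambda_r$, where $h_w\ge c\sqrt{S_r}$. So the required $w$ exists. The function $h_w$ is nondecreasing, is homogeneous of degree $1/2$, and involves only strata $j\ge r$. At any $\lambda'\in\Lambda$ and for $j\ge r$, the variable $S_j/\lambda_r'$ is stochastically at least $\chi^2_{\nu_j}$. Hence the interval is valid.

Let $\lambda_j^\circ=\max(\lambda_j,w)$ for $j\ge r$, and $\lambda_j^\circ=\lambda_j$ for $j<r$. Then $\lambda^\circ\in\Lambda$. All strata that enter $h_w$ have variance $w$ under $\lambda^\circ$, so $\cvg(h_w,\lambda^\circ)=1-\alpha$. The likelihood ratio $\ell=dP_\lambda/dP_{\lambda^\circ}$ is proportional to $\exp\{-H_w^2/(2w)\}$. Thus, for some constant $\beta>0$, the concave function
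\[
y\mapsto F(y/\sqrt w)-\beta\,\ell(S)\,y
\]
has zero derivative at $y=H_w(S)$. Its maximum over $0\le y\le(1+\eps)c\sqrt{S_r}$ is therefore attained at $h_w$. By Lemma~\ref{lem:reduce}, it suffices to consider competitors $W_1\pm h(S)$ with $h$ in this range. Integrating under $P_{\lambda^\circ}$ gives
\[
\cvg(h,\lambda^\circ)-\beta E_\lambda h\le1-\alpha-\beta E_\lambda h_w .
\]
Validity of the competitor implies $E_\lambda h\ge E_\lambda h_w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crossed}]
We have $T\lambda\notin\Lambda$ if and only if $\lambda_0+\lambda_3<\lambda_1+\kappa\lambda_2$, that is, $2nN_2\sigma_3^2<c^2\lambda_2$. The first claim follows from Theorem~\ref{thm:general}. Both $\lambda_0+\lambda_3\ge\lambda_1+\lambda_2$ and $\lambda_3\ge\lambda_2$ hold on $\Lambda$, and Theorem~\ref{thm:general}(ii) applied to the better of these constraints gives the lower bound.

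For the upper bound take $J=\{3\}$. Then $\lambda(x)\in\Lambda$ for $x\ge1$. For such $x$, we have $T\lambda(x)\in\Lambda$ exactly when $x^2\lambda_3\ge\lambda_1+\kappa\lambda_2-\lambda_0$, that is, when $x\ge1/\zeta_1$. So Lemma~\ref{lem:upper} applies with $\zeta_1$.

Finally, $\zeta_1^2\le\lambda_3/(\kappa\lambda_2)$, with equality when $\lambda_1=\lambda_0$. Adding $\lambda_0$ to the numerator and denominator of $\zeta_1^2<1$ increases the ratio and keeps it below one. Hence $\zeta_1\le\zeta_2<1$, and $\zeta_1=\zeta_2$ when $\sigma_2^2=0$.
\end{proof}

\end{document}
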